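# Learning the Weights of a Random Shopper: Tight Time Bounds under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Random Shopper Model of Ieong, Mishra and Sheffet, each of $k$ features is a Markov chain on at most $n$ products. A shopper follows a weighted mixture of these chains and restarts with probability $\lambda$. The learner sees one stationary probability per example and must output weights with average error $\epsilon$. Polynomially many examples suffice, but the only running time guarantee given for this problem comes from brute force. We determine how far it can be improved, assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH) and ignoring polynomial factors. Let $\lambda\le1/4$, let $\epsilon$ be below a constant, and put $s=\sqrt n/(\lambda\epsilon)$. If $s\le k$ and $3\le n\le\epsilon^{-\alpha}$ for a fixed $\alpha<2$, the optimal time is $(2k/s)^{\Theta(s)}$. If $s\ge k$ and $n\ge3$ is fixed, it is $2^{\Theta(k)}$. If $\epsilon$ is fixed, $\lambda\le k^{-2}$ and $n$ is above a constant, it is $\min(n,1/\lambda)^{\Theta(k)}$, so brute force is optimal for large contexts. The lower bounds hold for noiseless labels, and the upper bounds are unconditional.

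## 1. Introduction

A shopper's preference between two products can flip when a third is displayed. Ieong, Mishra and Sheffet (2012) explain such flips with the *Random Shopper Model* (RSM), which treats every feature as a Markov chain and ranks products by the stationary distribution of a mixture of the chains. They prove that a polynomial number of examples is enough to learn the mixture weights. To find the weights, they offer a grid search that takes time $(k/\lambda\epsilon)^{O(k)}$, and a fast iterative method with no convergence guarantee. This leaves open whether a fast method can always succeed.

We show that the third product, which makes flips possible, also makes learning hard. Take products $A$, $B$ and $C$. Suppose some features tilt shoppers towards $B$ rather than $C$ by an amount $X$. Suppose others make $A$ easier to reach from $B$ than from $C$ by an amount $Y$. Both amounts are linear in the weights, and the share of $A$ contains the term $XY$. Fitting such shares means solving quadratic equations. With only two products, the equations are linear.

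The exact difficulty depends on how much the restart and the error tolerance blur these equations. It is governed by the quantity

$$s=\frac{\sqrt n}{\lambda\epsilon}.$$

**Contributions** Table 1 lists our results. The main lower bound is in Section 3. It implies that there is no polynomial time learner unless NP = RP, even for three products and the value $\lambda=0.15$ used by Ieong et al. Section 4 gives matching algorithms. The principal one takes a single penalized step of their iterative method from each point of a coarse grid. Section 5 treats rare restarts.

| Regime | Optimal time |
|---|---|
| $n=2$ | polynomial |
| $3\le n\le\epsilon^{-\alpha}$ for fixed $\alpha<2$, and $s\le k$ | $(2k/s)^{\Theta(s)}$ |
| fixed $n\ge3$, and $s\ge k$ | $2^{\Theta(k)}$ |
| fixed $\epsilon$, $\lambda\le k^{-2}$, and $n$ above a constant | $\min(n,1/\lambda)^{\Theta(k)}$ |

*Table 1.* Time needed to learn the weights, up to polynomial factors. Throughout, $\lambda\le1/4$, $\epsilon$ is below a constant and $k$ is above a constant. The lower bounds assume randomized Gap-ETH.

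These results concern the learning problem as Ieong et al. pose it. The topologies are arbitrary, each example labels one product, and the learner must return weights. We make no hardness claim for other kinds of predictors or for the particular topologies in their experiments.

## 2. The Random Shopper Model

An *instance* consists of $n'\le n$ products, one of which, $u$, is marked, together with $k$ stochastic matrices $T(1),\dots,T(k)$ called *topologies*. A *weight vector* $w$ is a distribution on $[k]$. Writing $J$ for the all-ones matrix, let

$$P(i)=(1-\lambda)T(i)+\frac{\lambda}{n'}J,\qquad P(w)=\sum_i w(i)P(i).$$

To specify an instance it is therefore enough to give stochastic matrices $P(i)$ whose entries are all at least $\lambda/n'$. We write $p(w)$ for the stationary distribution of $P(w)$.

**The Learning Problem** The following is Problem 2.1 of Ieong et al. (2012), with constant confidence.

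**Problem 2.1.** *Let $D$ be an unknown distribution on instances and $w^*$ an unknown weight vector. Given iid instances from $D$ labeled by $p_u(w^*)$, output weights $w$ such that, with probability at least $2/3$,*
$$\mathrm{err}_D(w)=\mathbf E_D\,|p_u(w)-p_u(w^*)|\le\epsilon .$$

All input numbers, including labels, are rational and given exactly. "Polynomial" and "poly" refer to $k,n,1/\lambda,1/\epsilon$ and the bit length of these numbers.

Let $\mathrm{err}_S$ denote the average error on a sample $S$. We use two results of Ieong et al. (their Theorem 3.1 and Corollary 3.6). First, a sample of size $O(k\epsilon^{-2}\log(k/\lambda\epsilon))$ satisfies $|\mathrm{err}_S(w)-\mathrm{err}_D(w)|\le\epsilon/2$ for all $w$, with probability at least $2/3$. Second,

$$|p_u(w)-p_u(w')|\le\|w-w'\|_1/\lambda. \tag{1}$$

If an example revealed the whole vector $p^*=p(w^*)$, it would impose the linear constraint $p^{*\top}P(w)=p^{*\top}$, and linear programming would fit the sample exactly. For $n=2$, one label does reveal $p^*$. This proves the first row of Table 1.

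**The Hardness Assumption** Fix constants $\gamma\in(0,1)$ and $\kappa\in\mathbb N$. A *formula* is a 3CNF in which each variable occurs in at most $\kappa$ clauses. The *gap problem* is to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses. For suitable $\gamma,\kappa$ it is NP-hard (Papadimitriou & Yannakakis, 1991; Arora et al., 1998).

Randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017), in its standard bounded-occurrence form, says that for some $\gamma,\kappa$ and $c_0>0$ no randomized algorithm solves the gap problem on $N$ clauses in time $O(2^{c_0N})$. Our constants may depend on $\gamma$ and $\kappa$.

**Definition 2.2** (Encoding). *Parameters $(k,n,\lambda,\epsilon)$* encode $N$ clauses *if a randomized polynomial time procedure, uniform in the parameters, turns any formula with at most $N$ clauses into a polynomial time sampler of labeled instances and a polynomial time decoder. If the formula is satisfiable, the following must hold with probability at least $0.9$:*

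1. *Some $w^*$ produces all the labels exactly.*
2. *The decoder maps every $w$ of error at most $\epsilon$ to an assignment violating less than a $\gamma$ fraction of the clauses.*

A learner with running time $\mathcal T$ then solves the gap problem in time $\mathcal T^{O(1)}\cdot\mathrm{poly}$, with one-sided error: run it, decode, and check the assignment.

The lower bounds in Table 1 have the resulting meaning. Take any efficiently computable sequence of parameters whose $N$th member encodes $N$ clauses, and for which the polynomial factors are $2^{o(N)}$. Under Gap-ETH, no learner runs in time $2^{o(N)}$ along that sequence.

## 3. The Lower Bound

Put $H(k,s)=t\log_2(2k/t)$, where $t=\min(k,s)$.

**Theorem 3.1.** *For every $\alpha\in(0,2)$ there are constants $c_1,\epsilon_0,k_0>0$ with the following property. If $k\ge k_0$, $\epsilon\le\epsilon_0$, $\lambda\le1/4$ and $3\le n\le\epsilon^{-\alpha}$, then $(k,n,\lambda,\epsilon)$ encodes $c_1H(k,s)$ clauses. Every label in the encoding equals $1/2$.*

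We store an assignment in the weights as follows. Take $g\le1/(4\lambda)$ *clusters*, each made of $b$ *blocks*. Block $i$ owns $2^\ell$ features $(i,\sigma)$, one for each $\sigma\in\{\pm1\}^\ell$. Any remaining features belong to no block. Put $W=gb\cdot w$. The *mass* of block $i$ and its $t$th *cell*, for $t\in[\ell]$, are

$$m_i=\sum_\sigma W(i,\sigma)\qquad\text{and}\qquad\sum_\sigma\sigma_tW(i,\sigma).$$

The masses sum to at most $gb$, and a cell is at most its block's mass in absolute value. Conversely, product distributions realize any cell values in $[-1,1]$ with all masses equal to 1.

A *test* consists of a set of blocks, called its *scope*, a constant $\zeta$, and linear forms $X_1,\dots,X_d,Y_1,\dots,Y_d,A$ in the coordinates $W(f)$ belonging to the scope. Writing $A[f]$ for the coefficient of $W(f)$, and likewise for the other forms, we require

$$\sum_j|X_j[f]|\le1,\qquad |Y_j[f]|\le1,\qquad |A[f]|\le1,\qquad|\zeta|\le b. \tag{2}$$

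**Lemma 3.2** (Main Lemma). *For every test one can construct in polynomial time an instance on $2d+1$ products such that, for all $w$,*
$$p_u(w)-\frac12=\frac1{32}\left(\frac{\sum_jX_jY_j}{B^2}+\frac{A+\zeta}{B}\right). \tag{3}$$
*Here $B=3b+M$, and $M$ is the total mass of the scope.*

The difficulty is to force cells to be close to $\pm1$. Testing $x^2=1$ for a single cell gives a signal of order $1/b^2$ in (3), whereas we need $\sqrt d/b$. We get there by testing Fourier coefficients of many cells at once, and by keeping a second, spread-out copy of the cells. That copy is a Kashin representation (Kashin, 1977; Lyubarskii & Vershynin, 2010). We include the standard argument for its existence.

**Claim 3.3.** *Let $d'=2500d$ and let $U\in\{\pm1\}^{d\times d'}$ be uniformly random. With probability at least $0.9$, for every $x\in[-1,1]^d$ there is $y\in[-1,1]^{d'}$ with $Uy=\sqrt d\,x$.*

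*Proof.* Let $U_l$ be the columns of $U$, and let $\tau_l$ be independent random signs. Symmetrization and contraction (Ledoux & Talagrand, 1991) give
$$\mathbf E\sup_{\|z\|_2\le1}\big(\mathbf E\|U^\top z\|_1-\|U^\top z\|_1\big)\le2\,\mathbf E\Big\|\sum_l\tau_lU_l\Big\|_2\le2\sqrt{dd'}=100d .$$
The supremum is nonnegative, so it is at most $1000d$ with probability at least $0.9$. For unit $z$, Khintchine's inequality gives $\mathbf E\|U^\top z\|_1\ge d'/2=1250d$. On this event, therefore, $\|U^\top z\|_1\ge d\|z\|_2\ge z^\top(\sqrt d\,x)$ for all $z$. The left side is the support function of the convex set $U[-1,1]^{d'}$, so that set contains $\sqrt d\,x$. □

We need one more fact about random signs. By the Paley–Zygmund inequality, $|\sum_i\tau_iv_i|\ge\|v\|_2/2$ with probability at least $3/16$. Hence, for any event $\mathcal E$ of probability at least $15/16$,

$$\mathbf E\Big[\Big|\sum_i\tau_iv_i\Big|\,\mathbf 1_{\mathcal E}\Big]\ge\|v\|_2/16. \tag{4}$$

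*Proof of Theorem 3.1.* Let $\theta>0$ be a small constant and $a_0$ a large one, both depending only on $\gamma,\kappa$.

**Parameters.** We choose $g,d,a$ to be powers of 4 and set $b=2502\,da$, subject to

$$g\le\frac1{4\lambda},\quad 2d+1\le n,\quad \epsilon\le\frac{\theta^2\sqrt d}{b},\quad a\ge a_0,\quad 80000\,da\le e^{a/2},\quad gb\le\frac k2. \tag{5}$$

First take $g$, $d$ and then $a$ as large as the first three conditions allow. Then $a=\Omega(\epsilon^{-(1-\alpha/2)})$ and $da\le\epsilon^{-2}$, so the next two conditions hold when $\epsilon_0$ is small. At this point $gb=\Theta(s)$ and $gb\le s$.

While $gb>k/2$, divide one parameter by 4: first $g$ until it reaches 1, then $d$ until it reaches 1, then $a$. If $a$ is ever reduced, we finish with $g=d=1$ and $a=\Omega(k)$. So for large $k_0$ all of (5) holds at the end. Moreover $gb=\Theta(\min(k,s))$ and $gb\le\min(k,s)$. With $\ell=\lfloor\log_2(k/gb)\rfloor\ge1$, we get

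$$\bar N:=gda\ell=\Omega(H(k,s)).$$

We encode $\bar N/5$ clauses. By taking disjoint copies of the formula, and later decoding the best copy, we may assume it has between $\bar N/10$ and $\bar N/5$ clauses.

**Layout.** Let $G=\mathbb F_2^{\log_2a}$, and draw $U$ as in Claim 3.3. Each cluster has $x$-blocks and $c$-blocks, both indexed by $[d]\times G$, and $y$-blocks indexed by $[d']\times G$.

A *layer* is a cluster together with an index $t\in[\ell]$. Within a layer, write $x(j,h)$, $c(j,h)$ and $y(l,h)$ for the $t$th cells of these blocks, and put
$$x'(j,h)=\frac1{\sqrt d}\sum_lU_{jl}\,y(l,h).$$

There are $\bar N$ $x$-cells in total. Assign one to each variable, with $+1$ meaning true. Assign two more, $z_C$ and $z'_C$, to each clause $C$. If $L_1,L_2,L_3$ are the literals of $C$, viewed as signed cells, define
$$v_C=L_1+L_2+L_3-z_C-z'_C-1.$$
On $\pm1$ values, a satisfied clause has $v_C=0$ for suitable $z_C,z_C'$, while a violated clause always has $v_C\le-2$.

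A clause shares a block with fewer than $5\kappa\ell$ others. Color the clauses greedily with $5\kappa\ell$ colors, so that clauses of one color touch disjoint blocks. Split each color class into as few *batches* of at most $d$ clauses as possible. The number of batches is at most $\bar N/(5d)+5\kappa\ell\le6\kappa\bar N/d$.

**The distribution.** Choose one of the four kinds of test below uniformly, apply Lemma 3.2, and attach the label $1/2$. The $\tau$'s are fresh random signs, and unspecified forms are zero. In the first three kinds, the scope is the chosen cluster.

1. *Mass.* Pick a random cluster, and let $A+\zeta=\sum_i\tau_i(m_i-1)$, summed over its blocks.

2. *Consistency.* Pick a random layer, and let
$$A=\frac1{\sqrt a}\sum_{j,h}\tau_{jh}\,\big(x'(j,h)-x(j,h)\big).$$
If some $y(l,h)$ has a coefficient of absolute value above 1, use $A=0$ instead.

3. *Spectrum.* Pick a random layer and a random character $\chi:G\to\{\pm1\}$. Let
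$$X_j=\sum_h\chi(h)x(j,h),\qquad Y_j=\sqrt d\sum_h\chi(h)x'(j,h),$$
$$A+\zeta=-\frac{a\sqrt d}{4b}\sum_j\Big(1+\sum_{h\ne0}\chi(h)c(j,h)\Big).$$

4. *Clause.* Pick a random batch, take the blocks it touches as the scope, and let $A+\zeta=\frac15\sum_C\tau_Cv_C$, summed over the batch.

All four satisfy (2). In the third, the $X_j$ use disjoint blocks, and the coefficients of $Y_j$ on $y$-cells are $\pm1$. In the fourth, a block occurs in at most five terms. By Hoeffding's inequality and (5), the replacement in the second kind happens with probability at most $2d'a\,e^{-a/2}\le1/16$.

**Completeness.** Suppose the formula is satisfiable and $U$ is as in Claim 3.3. Give every block mass 1, and choose $x$-cells in $\{\pm1\}$ with all $v_C=0$. Choose the $y$-cells so that $x'=x$. They can be taken rational, since they solve a rational linear program. In the $c$-cells store the autocorrelations
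$$c(j,h)=\frac1a\sum_{h'}x(j,h')\,x(j,h'+h)\in[-1,1].$$

The right side of (3) clearly vanishes for kinds 1, 2 and 4. For kind 3 we have $B=4b$, $c(j,0)=1$ and $Y_j=\sqrt dX_j$. Expanding the square gives $X_j^2=a\sum_h\chi(h)c(j,h)$. Thus $\sum_jX_jY_j=-B(A+\zeta)$, and every label is exactly $1/2$.

**Soundness.** Suppose $\mathbf E_D|p_u(w)-\frac12|\le\epsilon$. The decoder replaces every $x$-cell by its sign, with ties broken arbitrarily. The constants hidden in $O(\cdot)$ below are absolute.

Each kind of test has mean error at most $4\theta^2\sqrt d/b$. Call a layer *good* if the mass test on its cluster, its consistency test and its spectrum test each have mean error at most $\theta\sqrt d/b$. By Markov's inequality, all but a $12\theta$ fraction of the layers are good.

Fix a good layer. For functions on $[d]\times G$, use the normalized inner product $\langle x,x'\rangle=\frac1{da}\sum_{j,h}x(j,h)x'(j,h)$ and its norm $\|\cdot\|$.

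Let $\mu^2=\frac1b\sum_i(m_i-1)^2$, summed over the cluster. Then $|B-4b|\le\mu b$. By (3) and (4), the mass test gives
$$\frac{\mu\sqrt b}{512(4+\mu)b}\le\frac{\theta\sqrt d}b.$$
Since $d\le b$ and $\theta$ is small, $\mu=O(\theta)$. Writing $m$ for the masses of the cluster's $x$-blocks, we obtain
$$\frac B{4b}=1+O(\theta),\qquad\|m-1\|=O(\theta),\qquad\|x\|\le\|m\|=1+O(\theta).$$

By (4), the consistency test has mean error at least $\sqrt d\,\|x'-x\|/(512B)$. Hence $\|x'-x\|=O(\theta)$.

For the spectrum test, average the *signed* error over $\chi$. Orthogonality of characters removes every $c$-cell and leaves
$$\mathbf E_\chi\Big[p_u(w)-\frac12\Big]=\frac{\sqrt d\cdot da}{32B^2}\Big(\langle x,x'\rangle-\frac B{4b}\Big).$$
The prefactor is $\Theta(\sqrt d/b)$. So $\langle x,x'\rangle=1+O(\theta)$, and therefore $\|x\|^2=1+O(\theta)$.

Pointwise, $|x|\le m$ implies $(m-|x|)^2\le m^2-x^2$. Consequently
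$$\|x-\operatorname{sign}x\|^2\le2\|m-1\|^2+2\big(\|m\|^2-\|x\|^2\big)=O(\theta).$$
Counting the bad layers as well, all but $O(\theta\bar N)$ of the $x$-cells lie within $1/5$ of their signs. Thus all but $O(\kappa\theta\bar N)$ of the clauses violated by the decoded assignment have $|v_C|\ge1$.

It remains to count the clauses with $|v_C|\ge1$. A block is in the scope of at most $\kappa\ell$ batches, so the scope masses of all batches sum to at most $\kappa\ell gb$. At most $\kappa\ell g$ batches therefore have $M>b$, and they contain at most $\kappa\bar N/a$ clauses.

Every other batch has $B\le4b$. If it contains $t\le d$ clauses with $|v_C|\ge1$, then by (4) its mean error is at least
$$\frac{\sqrt t}{10240\,b}\ge\frac t{10240\,b\sqrt d}.$$
The mean errors of all batches sum to at most $(6\kappa\bar N/d)(4\theta^2\sqrt d/b)$. So these batches contain $O(\kappa\theta^2\bar N)$ such clauses.

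Altogether the violated fraction is $O(\kappa(\theta+1/a_0))$. For small $\theta$ and large $a_0$, this is less than $\gamma$. □

**Corollary 3.4.**

*(a) Assume randomized Gap-ETH and fix $\alpha\in(0,2)$. There are $c,\epsilon_1>0$ such that, for every fixed $\epsilon\le\epsilon_1$, $\lambda\le1/4$ and $3\le n\le\epsilon^{-\alpha}$, no learner runs in time $O(k^{c\sqrt n/(\lambda\epsilon)})$. This holds even on inputs whose entries have bit length bounded independently of $k$.*

*(b) Unless NP = RP, there is no polynomial time learner for $n=3$ and $\lambda=0.15$.*

*Proof.* For (a), $N$ clauses are encoded by $k=\lceil s\,2^{N/(c_1s)}\rceil$ features. For large $k$, the parameters $g,d,a$ do not depend on $k$, so the entries have bounded bit length. The learner would solve the gap problem in time $k^{O(cs+1)}=O(2^{O(c+1/s)N/c_1})$. Since $1/s\le\epsilon_1$, this contradicts Gap-ETH when $c$ and $\epsilon_1$ are small.

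For (b), take $\epsilon=1/k$. Then $s\ge k$, so $c_1k$ clauses are encoded. □

We now build the instances.

*Proof of Lemma 3.2.* The products are $u$ and $j^+,j^-$ for $j\in[d]$. Let $e_v$ be the indicator vector of product $v$, and let $\bar e$ be the uniform distribution on the $2d$ products other than $u$. Put
$$\phi=e_u-\bar e,\qquad\psi_j=e_{j^+}-e_{j^-}.$$

For a feature $f$ in the scope, define a distribution $\nu_f$ on those $2d$ products. It places $|X_j[f]|$ on $j^+$ or $j^-$, according to the sign of $X_j[f]$, and spreads the remainder uniformly. Thus $\nu_f^\top\psi_j=X_j[f]$. Let

$$R_f=\mathbf 1\Big(\frac{e_u}2+\frac{\bar e}4+\frac{\nu_f}4\Big)^{\!\top}+\Big(\frac18\sum_jY_j[f]\,\psi_j+\frac{A[f]}{32}\mathbf 1\Big)\phi^\top .$$

In each row, the coefficient of $\phi^\top$ has absolute value at most $5/32<1/4$. So $R_f$ is stochastic. For all other features let $R_f=I$. Finally, set

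$$R_0=\mathbf 1\Big(\frac{e_u+\bar e}2+\frac{\zeta}{96b}\phi\Big)^{\!\top},\qquad P(f)=\frac3{4g}R_0+\frac14R_f+\Big(\frac34-\frac3{4g}\Big)I .$$

The matrix $R_0$ is stochastic with entries at least $1/(3(2d+1))$, and $3/(4g)\ge3\lambda$. So the entries of $P(f)$ are at least $\lambda/(2d+1)$, and this is a valid instance.

Multiplying the equation $p^\top(P(w)-I)=0$ by $4gb$ gives
$$B\,p^\top=3b\,p^\top R_0+\sum_{f\text{ in scope}}W(f)\,p^\top R_f .$$
Apply both sides to $\psi_j$, which is orthogonal to $e_u$ and $\bar e$. This gives $B\,p^\top\psi_j=X_j/4$. Applying them to $e_u$ gives
$$B\,p_u=\frac B2+\frac18\sum_jY_j\,p^\top\psi_j+\frac{A+\zeta}{32}.$$
Substituting the first identity into the second yields (3). □

## 4. A Matching Algorithm

**Theorem 4.1.**

*(a) For every $\alpha\in(0,2)$ there is $C_\alpha\ge1$ such that, whenever $n\le\epsilon^{-\alpha}$, Problem 2.1 can be solved in time $\binom{k+r}{r}\cdot\mathrm{poly}$, where $r=\lceil C_\alpha s\rceil$.*

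*(b) For all parameters, it can be solved in time $n^{O(k)}\cdot\mathrm{poly}$.*

For $s\le k$ we have $\binom{k+r}r\le(2k/s)^{O(s)}$. Together with Theorem 3.1, this gives the second and third rows of Table 1.

Fix an instance. Let
$$Z(w)=\Big(I-P(w)+\frac\lambda{n'}J\Big)^{-1},\qquad K(w,\hat w)=\big(P(w)-P(\hat w)\big)Z(\hat w).$$
Its geometric series shows that $Z(w)$ is nonnegative with row sums $1/\lambda$. Also $p(w)^\top=\frac\lambda{n'}\mathbf 1^\top Z(w)$ and $I-K(w,\hat w)=Z(w)^{-1}Z(\hat w)$. Hence

$$p(w)^\top-p(\hat w)^\top=p(w)^\top K(w,\hat w),\qquad I-K(w,\hat w)=\big(I-K(\hat w,w)\big)^{-1}. \tag{6}$$

The first identity is the perturbation formula of Schweitzer (1968), in the form used by Ieong et al.

For a positive distribution $p$, put $\|h\|_p^2=\sum_vp_vh_v^2$ for vectors and $\|K\|_p^2=\sum_v\|Ke_v\|_p^2/p_v$ for matrices. The latter is the Hilbert–Schmidt norm on $L_2(p)$, so it bounds the operator norm.

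Given a *center* $\hat w$, write $\hat p=p(\hat w)$ and $K=K(w,\hat w)$, and define

$$L_{\hat w}(w)=\hat p_u+\hat p^\top Ke_u,$$
$$\Psi_{\hat w}(w)=\sqrt n\,\|Ke_u\|_{\hat p}^2+\frac{\|K\|_{\hat p}^2}{\sqrt n}+\big(10\|K\|_{\hat p}^2-1\big)_+ .$$

The function $L_{\hat w}$ is the linearization on which the method of Ieong et al. is based. We add the penalty $\Psi_{\hat w}$, which is convex because $K$ is affine in $w$.

> 1. Draw a sample $S$ of the size given in Section 2.
> 2. For every weight vector $\hat w$ whose entries are multiples of $1/r$, minimize the following over weight vectors $w$, to additive accuracy $\epsilon/4$:
> $$F_{\hat w}(w)=\mathbf E_S\Big[\,|L_{\hat w}(w)-\text{label}|+\Psi_{\hat w}(w)\Big].$$
> 3. Return the solution with the least sample error.

*Figure 1.* One penalized step from every center.

**Lemma 4.2.** *Fix any instance.*

*(a) For all $w$ and $\hat w$, we have $|p_u(w)-L_{\hat w}(w)|\le\Psi_{\hat w}(w)$.*

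*(b) Let $n$ and $r$ be as in Theorem 4.1(a). If $\hat w$ is the empirical distribution of $r$ independent draws from $w^*$, then $\mathbf E\,\Psi_{\hat w}(w^*)\le\epsilon/8$.*

*Proof of Theorem 4.1.* (a) By Lemma 4.2(a),
$$\mathrm{err}_S(w)\le F_{\hat w}(w)\le\mathrm{err}_S(w)+2\,\mathbf E_S\Psi_{\hat w}(w).$$
Averaging Lemma 4.2(b) over $S$ shows that some center has $F_{\hat w}(w^*)\le\epsilon/4$. The output therefore has sample error at most $\epsilon/2$, and true error at most $\epsilon$ with probability at least $2/3$. There are at most $\binom{k+r}r$ centers. Each objective is convex with a polynomially bounded Lipschitz constant, so the ellipsoid method minimizes it in polynomial time.

(b) By Cramer's rule, the prediction on example $j$ is $A_j(w)/B_j(w)$. Here $A_j$ and $B_j$ are polynomials of degree at most $n$, and $B_j$ has no zero on the simplex. Let $y_j$ be the label, substitute $w(i)=z_i^2$, and form
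$$\big(\|z\|_2^2-1\big)^2+\sum_j\big(A_j(w)-y_jB_j(w)\big)^2 .$$
This polynomial in $z$ has degree at most $4n$ and can be expanded by interpolation in time $n^{O(k)}\cdot\mathrm{poly}$. Its real zero set is bounded and nonempty, and every zero gives sample error 0.

Given a rational polynomial of degree $e\ge2$ in $k$ variables with a bounded nonempty real zero set, one can approximate a zero in time $e^{O(k)}$ times a polynomial in the coefficient length and the number of digits required (Renegar, 1992). Use this to find a weight vector within $\ell_1$ distance $\lambda\epsilon/2$ of an exact fit. By (1), its sample error is at most $\epsilon/2$. □

The proof of Lemma 4.2 rests on a variance bound. For a chain $P$ and a vector $h$, let $V_v(h)=\sum_{v'}P_{vv'}\big(h_{v'}-(Ph)_v\big)^2$.

**Claim 4.3.** *Let $P,p,Z$ belong to any one weight vector. For every product $j$,*
$$\sum_vp_vV_v(Ze_j)\le\frac{2p_j}\lambda\min(1,np_j).$$

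*Proof.* The vector $h=Ze_j$ is nonnegative, and $h-Ph=e_j-p_j\mathbf 1$. By stationarity,
$$\sum_vp_vV_v(h)=\sum_vp_v\big(h_v^2-(Ph)_v^2\big)\le2\sum_vp_vh_v(h-Ph)_v\le2p_jh_j .$$
Now use $h_j\le1/\lambda$ and $h_j\le\mathbf 1^\top h=n'p_j/\lambda$. □

*Proof of Lemma 4.2(a).* Write $p=p(w)$. All norms are taken with respect to $\hat p$.

If $\|K\|>1/2$, then
$$|p_u-L_{\hat w}(w)|\le1+\|Ke_u\|\le1+\|K\|\le10\|K\|^2-1.$$

Otherwise, let $\delta^2=\sum_v(p_v-\hat p_v)^2/\hat p_v$. By (6) and Cauchy–Schwarz, $(p_v-\hat p_v)^2\le(1+\delta^2)\|Ke_v\|^2$. Dividing by $\hat p_v$ and summing gives $\delta^2\le(1+\delta^2)\|K\|^2$, so $\delta\le2\|K\|$. Using (6) again,
$$|p_u-L_{\hat w}(w)|=|(p-\hat p)^\top Ke_u|\le2\|K\|\,\|Ke_u\|\le\sqrt n\,\|Ke_u\|^2+\|K\|^2/\sqrt n.\qquad\square$$

*Proof of Lemma 4.2(b).* Let $P,p,Z,V$ refer to $w^*$, and let their hatted versions refer to $\hat w$. Put
$$\Delta=\hat P-P,\qquad K'=\Delta Z,\qquad K=K(w^*,\hat w)=-\Delta\hat Z,\qquad\rho=\frac{\lambda r}n\ge C_\alpha\,\epsilon^{-(1-\alpha/2)} .$$
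We may assume $C_\alpha\ge140$.

**Concentration.** For a fixed $h$, the number $(\Delta h)_v$ is an average of $r$ independent copies of $(P(i)h)_v-(Ph)_v$, where $i\sim w^*$. This variable has mean zero, and by Jensen's inequality its variance is at most $V_v(h)$. Since all entries of $P$ are at least $\lambda/n$, its absolute value is at most
$$\max_{v'}|h_{v'}-(Ph)_v|\le\sqrt{nV_v(h)/\lambda}\le\sqrt{rV_v(h)}.$$

Let $\Xi$ be the least number, no smaller than 1, such that $|(\Delta h)_v|\le\Xi\sqrt{V_v(h)/r}$ for all $v$ and all $h$ of the form $e_j$ or $Ze_j$. Bernstein's inequality and a union bound give, for $t\ge1$,

$$\Pr[\Xi>t]\le4n^2\exp\Big(-\frac{t^2}{2+2t/3}\Big)\le4n^2e^{-t/3}. \tag{7}$$

By the variance bound and Claim 4.3,

$$\mathbf E\|K'e_j\|_p^2\le\frac{2p_j}{\lambda r},\qquad\|K'\|_p^2\le\frac{2\Xi^2}\rho,\qquad\|K'e_j\|_p^2\le\frac{2\Xi^2}\rho\,p_j^2. \tag{8}$$

**The typical case.** Suppose $\Xi^2\le\rho/140$, and let $R=\max_j\hat p_j/p_j$. By (6) and (8),
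$$|\hat p_j-p_j|=|\hat p^\top K'e_j|\le R\,\|K'e_j\|_p\le Rp_j/3 .$$
Thus $R\le1+R/3$, so $R\le3/2$ and $p_j/2\le\hat p_j\le3p_j/2$ for every $j$.

By (6), $K=-(I-K')^{-1}K'$. The operator norm of $(I-K')^{-1}$ on $L_2(p)$ is at most $3/2$. Therefore
$$\|Ke_u\|_{\hat p}^2\le4\|K'e_u\|_p^2,\qquad\|K\|_{\hat p}^2\le7\|K'\|_p^2\le\frac1{10}.$$
The last term of $\Psi$ vanishes. By the first bound in (8), this case contributes at most
$$\frac{8\sqrt n}{\lambda r}+\frac{14\sqrt n}{\lambda r}\le\frac{22\epsilon}{C_\alpha}$$
to $\mathbf E\,\Psi_{\hat w}(w^*)$.

**The remaining case.** Since $V_v(e_j)\le P_{vj}$, we always have $\Delta_{vj}^2\le\Xi^2(\hat P_{vj}+|\Delta_{vj}|)/r$. The AM–GM inequality and $1/r\le\lambda/n\le\hat P_{vj}$ then give
$$\Delta_{vj}^2\le\frac{2\Xi^2\hat P_{vj}}r+\frac{\Xi^4}{r^2}\le\frac{3\Xi^4\hat P_{vj}}r.$$
The rows of $\Delta$ sum to zero, so Cauchy–Schwarz gives $(\Delta h)_v^2\le3n\Xi^4\hat V_v(h)/r$ for every $h$. Applying Claim 4.3 to $\hat w$, we get
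$$\|Ke_j\|_{\hat p}^2\le6\Xi^4\hat p_j/\rho\le\Xi^4\hat p_j.$$
Hence $\Psi_{\hat w}(w^*)\le12n\Xi^4$.

By (7), the event $\Xi^2>\rho/140$ contributes $O(n^3e^{-\sqrt\rho/50})$. Here $n^3\le\epsilon^{-6}$, and
$$e^{-\sqrt\rho/50}=O_\alpha\big(\rho^{-7/(1-\alpha/2)}\big)=O_\alpha(\epsilon^7/C_\alpha).$$
Both cases thus contribute $O_\alpha(\epsilon/C_\alpha)$, with a hidden constant independent of $C_\alpha$. Taking $C_\alpha$ large finishes the proof. □

## 5. Rare Restarts

When restarts are rare and contexts are large, the shopper uses the same feature many times, and the products can record how often. A single weight then stores many bits.

**Theorem 5.1.** *There are constants $c_2,\epsilon_2,Q_0>0$ with the following property. If $k\ge2$, $\epsilon\le\epsilon_2$ and $Q=\min(n,1/(\lambda k))\ge Q_0$, then $(k,n,\lambda,\epsilon)$ encodes $c_2k\log Q$ clauses.*

For $\lambda\le k^{-2}$ we have $1/(\lambda k)\ge\lambda^{-1/2}$. If $\epsilon$ is also fixed, the grid search of Ieong et al. takes time $(1/\lambda)^{O(k)}\cdot\mathrm{poly}$. With Theorem 4.1(b), this gives the last row of Table 1.

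*Proof.* Let $\eta=\epsilon_2=\gamma/100$, $\ell=\lfloor\frac1{13}\log_2Q\rfloor$, $q=2^\ell$ and $M=q^3$. Form $k'=\lfloor k/2\rfloor$ pairs of features $(i,0),(i,1)$. Assign $\ell$ variables to each pair, and identify their assignments with *symbols* in $\{0,\dots,q-1\}$. This accommodates $k'\ell/3$ clauses.

Each draw of a feature from pair $i$ is a coin flip with bias $\beta_i=w(i,1)/(w(i,0)+w(i,1))$. Put $\beta_i=0$ if the pair has no weight. *Decode* $M$ flips to the symbol $\sigma$ for which $\sigma/q$ is nearest to their mean. Let $\pi_\beta$ be the law of this symbol under bias $\beta$, and let $\Pi$ be the $q\times q$ matrix with rows $\pi_{\sigma/q}$. By Hoeffding's inequality, $\|\Pi-I\|_\infty\le4e^{-q/2}$.

Suppose a clause $C$ involves $t\le3$ distinct pairs. Let $v_C$ now be the indicator of the $t$-tuples of symbols that violate it, and put
$$\tilde v_C=(\Pi^{-1})^{\otimes t}v_C.$$
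For large $Q_0$ we have $\|\tilde v_C-v_C\|_\infty\le\eta$.

**The instance for $C$.** Consider an automaton that reads a sequence of features. It collects $M$ flips from each of the $t$ pairs in turn, ignoring features outside the current pair. It decodes a tuple $\sigma$, and outputs $+$ with probability $\frac12-\frac14\tilde v_C(\sigma)$ and $-$ otherwise. It needs at most $3(M+1)^4$ working states, to record the phase, the number of flips in that phase, and the counts.

The products are two copies of the working states, signed $+$ and $-$, and two absorbing states $\oplus$ and $\ominus$. On finishing, the automaton enters the absorbing state given by its output times the sign of its copy. There are $n'\le q^{13}\le n$ products.

Let $R_f$ be the transition matrix on reading $f$, and let $o$ be the initial state of the $+$ copy. Put $\omega=\eta/(3Mk)$, so that $\lambda\le\omega$ for large $Q_0$. Define
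$$P(f)=(1-\omega-\lambda)R_f+\omega\,\mathbf 1e_o^\top+\frac\lambda{n'}J,\qquad u=\oplus .$$
The distribution $D$ picks $C$ uniformly. Its label is $y_C=\frac12\big(p_\oplus(\bar w)+p_\ominus(\bar w)\big)$, where $\bar w$ is uniform on the $2k'$ paired features.

The stationary distribution is the law of the automaton after an independent geometric number of steps, with stopping probability $\omega+\lambda$. The start is $o$ with probability $\omega/(\omega+\lambda)\ge1/2$, and is uniform otherwise. From a uniform start, $\oplus$ and $\ominus$ are equally likely by symmetry.

**Completeness.** Given a satisfying assignment with symbols $\sigma_i^*$, let $w^*$ give pair $i$ total weight $1/k'$ and bias $\sigma_i^*/q$. From any state, the finishing time depends only on which pairs are drawn. It is therefore independent of the flips, and has the same law under $w^*$ and $\bar w$.

Starting from $o$, we have $\mathbf E\,\tilde v_C=v_C(\sigma^*)=0$, so the two outputs are again equally likely. Hence $p_\oplus(w^*)=y_C$ exactly. The expected finishing time is at most $3Mk'$, so
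$$y_C\ge\tfrac12\big(1-3Mk'(\omega+\lambda)\big)\ge\tfrac12-\tfrac\eta2 .$$

**Soundness.** Given any $w$, draw independent symbols $\sigma_i\sim\pi_{\beta_i}$. Starting from $o$, the probability of ever reaching $\oplus$ is at most $\frac12-\frac14\mathbf E\,\tilde v_C$. Equality holds unless one of the pairs has weight zero, in which case the probability is zero. Thus
$$p_\oplus(w)\le\tfrac12-\tfrac18\mathbf E\,v_C+\tfrac\eta4 .$$
If $\mathrm{err}_D(w)\le\epsilon$, averaging over $C$ shows that this random assignment violates an expected fraction of at most $8\epsilon+6\eta<\gamma$ of the clauses. The decoder finds an assignment at least as good by the method of conditional expectations. □

## 6. Related Work

**Learning Random Walks:** The closest work is Ieong et al. (2012), to which we owe the model, the sample bound and the linearization. Backstrom and Leskovec (2011) and Bogolubsky et al. (2016) fit parametrized walks by local optimization. Kumar et al. (2015) infer transitions from a fully observed steady state. Shen et al. (2016) use the steady state of a mixture of chains as an example of biconvex programming. Junges et al. (2021) study the complexity of exact threshold questions for parametric Markov models. We know of no earlier time lower bound for Problem 2.1. That the form of the hypothesis can by itself make learning hard goes back to Pitt and Valiant (1988).

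**Optimization over the Simplex:** Replacing a distribution by a small sample is a technique of Maurey (see Pisier, 1981) and Althöfer (1994). For a single polynomial of fixed degree and bounded range, grid search takes time $k^{O(1/\epsilon)}$ (de Klerk et al., 2006). Barman (2015) combines such enumeration with convex programs. Deligkas et al. (2018) treat systems of polynomials. Bernasconi et al. (2026) approximate $m$ bounded polynomials of fixed degree simultaneously in time $k^{O(\log m/\epsilon^2)}$, and also use programs anchored at grid points.

Theorem 4.1(a) follows this general plan. It controls an average error for rational functions whose degree grows with $n$. Its exponent is linear in $1/\epsilon$ because the convex step corrects the first-order sampling error.

**Lower Bounds:** Packing many variables into one coordinate of a simplex is familiar from free games (Aaronson et al., 2014). Golowich (2026) proves fine-grained lower bounds on the dependence on $\epsilon$ for free games and approximate Nash equilibria. Our setting differs in that an example has only $n$ states, possibly three, and the target must fit every label exactly. The mass test resembles Althöfer's (1994) device for forcing near-uniform strategies. The spectrum test uses the Wiener–Khinchin identity in the role that the tensor test plays in Arora et al. (1998).

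## 7. Future Work

Table 1 does not cover every regime. When $n$ grows, $s$ is much larger than $k$ and restarts are frequent, our bounds are $2^{\Omega(k)}$ and $n^{O(k)}$. Contexts with $n\ge\epsilon^{-2}$ products are also unresolved outside the rare-restart regime.

Our topologies are adversarial. It would be useful to know whether the rank-based topologies in the experiments of Ieong et al. can be learned in polynomial time from one label per context. Finally, one exact label per context is hard while a full set of exact labels is easy, and the cases in between remain to be understood.
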